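# THE LIMITS OF ENVIRONMENT SHARING: MINIMAX GRADIENT RISK AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reusing an environmental input across rollouts improves the reward baseline, but leaves fewer independent inputs to average over. Existing criteria decide this trade-off for a fixed estimator at a fixed group size. We study it over all estimators and all adaptive rules for choosing the inputs. Let $A$ and $W$ bound the between-input and within-input reward variances, in units set by the score bound, and let $B$ bound the variance of the mean gradient across inputs. We prove that, as the rollout budget $N$ grows, $N$ times the minimax gradient risk is, up to $O(B)$,

$$W+A\quad\text{if }A\le\sqrt{WB},\qquad\quad W+2\sqrt{WB}-WB/A\quad\text{otherwise}.$$

The threshold $A=\sqrt{WB}$ is sharp as $B/W\to0$. Below it no procedure improves on independent collection, and above it groups of two already do. The upper bound comes from an exact finite-sample risk formula for shrinkage baselines, which contains the known leave-one-out formula as a special case.

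## 1 INTRODUCTION

Group-based policy gradient methods score each rollout against other rollouts of the same task (Kool et al., 2019; Shao et al., 2024). In a stochastic environment, the members of a group can also be given a common environmental input $C$. Anonymous (2026), in the framework called ESRA, computes the effect of this choice on the raw leave-one-out (raw-LOO) gradient. Theorem 2 of that paper shows that $N$ rollouts in groups of size $G$ have mean-squared error (MSE)

$$\frac{G\beta_C+v_C+u_C/(G-1)}{N}\ \ \text{with sharing},\qquad \frac{v_0+u_0/(G-1)}{N}\ \ \text{without}. \tag{1}$$

The moments are defined in Section 3.1.

This comparison holds the estimator and the group size fixed. A learner could also pool rewards across groups, normalize them, fit a critic, stratify the inputs, or decide after each rollout whether to reuse its input. Equation (1) says nothing about these options. How much can sharing gain when the learner may do all of them?

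We answer this question in the minimax sense. Our contributions are:

1. **An exact criterion for linear baselines.** We extend (1) to baselines that mix within-group and out-of-group means (Theorem 1). At large budgets, some group size beats independent collection exactly when pairs do. This verdict can differ from that of (1) in either direction (Proposition 1).
2. **The minimax risk of sharing.** Our main result gives a lower bound for every adaptive sampling rule and every estimator, biased or not. It matches the upper bound up to $O(B)$, and matches it exactly in a region where sharing is useless (Theorem 2).
3. **A rule that needs no known moments.** A pilot with a vanishing share of the budget selects the group size and baseline weight at no asymptotic cost (Proposition 2).

## 2 RELATED WORK

**Shared randomness in policy learning.** Common random numbers are classical in simulation (Glasserman & Yao, 1992) and policy search (Ng & Jordan, 2000). The closest work is Anonymous (2026), whose setting and notation we adopt. Sakib (2026) gives an exact pairing condition under one-sided grader noise. Kim et al. (2026) compare the covariances of leave-one-out estimators under independent, shared and counterfactual noise. These results concern specified estimators. To our knowledge, no earlier work bounds what an arbitrary sharing procedure can achieve.

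**Group size and baselines.** Zhou et al. (2026) analyze the group gradient as a U-statistic. Gong et al. (2026) refine the analysis, obtain the optimal raw-LOO group size, which is $1+\sqrt{u_C/\beta_C}$ in our notation, and estimate it from a pilot. The two-level shrinkage baseline that we use is due to Zeng et al. (2025). They choose its weight to minimize the error of the baseline, and the result has the form of the credibility weight of Bühlmann (1967). We compute the exact risk of the resulting *gradient*, optimize it jointly with the group size, and compare it with all other procedures. That optimal baselines depend on the score norm is well known (Greensmith et al., 2004).

**Lower bounds.** Recent lower bounds for policy gradient methods concern the sample complexity of optimization (Cesani et al., 2026; Paczolay et al., 2026). For sharing, the question is the constant in front of $1/N$. We use two standard tools, Gaussian random-coefficient regression (Swamy, 1970) and the van Trees inequality (Gill & Levit, 1995). The new step is a sharp bound on the Fisher information under adaptive reuse of inputs (Lemmas 2 and 3).

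## 3 ENVIRONMENT SHARING: EXACT RISK AND MINIMAX RISK

### 3.1 Setting

Fix a task and a policy. The environment's randomness consists of a shareable input $C$ and a remainder $U$. A rollout has reward $R\in[0,1]$ and complete policy score $s$, a finite-dimensional vector. The target is the policy gradient $g=\mathbb E[sR]$.

**Assumption 1** (Fresh on-policy rollouts)**.** *Given its input, each rollout is drawn from the conditional law given $C$, using fresh $U$ and fresh policy randomness. The score satisfies $\mathbb E\|s\|^2<\infty$ and $\mathbb E[s\mid C]=0$.*

Write $m=\mathbb ER$, $m_C=\mathbb E[R\mid C]$ and $g_C=\mathbb E[sR\mid C]$. The reward variance splits into $\sigma_C^2=\operatorname{Var}(m_C)$ and $\sigma_W^2=\mathbb E\operatorname{Var}(R\mid C)$. The moments in (1) are

$$\beta_C=\mathbb E\|g_C-g\|^2,\qquad v_C=\mathbb E\|s(R-m_C)-g_C\|^2,$$
$$u_C=\mathbb E\big[\mathbb E(\|s\|^2\mid C)\operatorname{Var}(R\mid C)+\|g_C\|^2\big].$$

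Taking the conditioning variable to be constant defines $v_0$ and $u_0$. We need two further moments:

$$a_C=\mathbb E\big[\|s\|^2(m_C-m)^2\big],\qquad \ell_C=\mathbb E\big[\|s\|^2(R-m)(m_C-m)\big].$$

### 3.2 Finite-group risk with a shrinkage baseline

Collect $P\ge2$ independent groups of size $G$, each sharing one draw of $C$. Put $N=PG$ and $k=G-1$. For rollout $i$, let $\bar R_{-i}$ be the mean reward of the rest of its group and $\bar R_i^{\rm out}$ the mean reward outside its group. For real $\lambda$, define

$$Y_{G,\lambda}=\frac1N\sum_{i=1}^N s_i\big(R_i-\lambda\bar R_{-i}-(1-\lambda)\bar R_i^{\rm out}\big). \tag{2}$$

When $G=1$ we set $\lambda=0$ and read $\lambda^2/k$ as zero. This case is independent collection with a batch-wide baseline.

**Theorem 1** (Exact shrinkage risk)**.** *Under Assumption 1, $Y_{G,\lambda}$ is unbiased and*

$$N\,\mathbb E\|Y_{G,\lambda}-g\|^2=v_0+k\beta_C-2\lambda\ell_C+\lambda^2\Big(a_C+\frac{u_C}{k}\Big)+(1-\lambda)^2e_{G,N}, \tag{3}$$

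*where*

$$e_{G,N}=\frac{(G\sigma_C^2+\sigma_W^2)\,\mathbb E\|s\|^2+\|g\|^2}{N-G}.$$

*The best $\lambda$ is optimal among all baselines $\sum_{j\ne i}w_{ij}R_j$ with deterministic weights satisfying $\sum_{j\neq i}w_{ij}=1$.*

*Proof sketch.* The error splits into four orthogonal parts: input effects, single rollouts, pairs within a group, and pairs of groups (Appendix A.1).

Since $v_C=v_0-\beta_C-2\ell_C+a_C$, the choice $\lambda=1$ recovers the shared risk in (1).

**Corollary 1** (Pairs decide)**.** *Suppose $u_C>0$. The minimum of (3) over $\lambda$ is at least*

$$V_G=v_0-k\Big(\frac{\ell_C^2}{u_C+ka_C}-\beta_C\Big), \tag{4}$$

*and tends to $V_G$ as $N\to\infty$. Hence $V_G<V_1$ for some $G$ if and only if $V_2<V_1$, which holds if and only if*

$$\ell_C^2>\beta_C\,(a_C+u_C). \tag{5}$$

*Proof.* The last term of (3) is nonnegative and vanishes as $N\to\infty$. The remaining terms are minimized at $\lambda=k\ell_C/(u_C+ka_C)$, with value $V_G$. The bracket in (4) is nonincreasing in $k$. ∎

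**Proposition 1** (The raw-LOO verdict can be reversed in both directions)**.**

*(i) In some environments, (1) favors sharing at $G=2$, yet $V_G\ge V_1$ for every $G$.*

*(ii) In one binary-reward environment, (1) rejects sharing at every $G$, and raw LOO has MSE at least $3/(256N)$ under either design. Yet $Y_{G,-1}$ with $N=G^2$ has MSE $O(N^{-3/2})$.*

Appendix A.2 gives both examples.

### 3.3 When can any procedure profit from sharing?

A *procedure* runs $N$ rollouts in sequence. Before each one it picks any value of $C$, using all earlier trajectories and its own randomness. It then outputs any measurable estimate $\hat g$. It may know the policy and the law of $C$, but it learns about rewards only from its rollouts. This covers unequal groups, adaptive stopping, stratified and antithetic inputs, reward normalization, and critics fitted within the budget.

For $A>0$ and $0<B\le W$, let $\mathcal E(A,W,B)$ contain the environment–policy pairs for which, for some $L$,

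$$\|s\|\le L,\qquad L^2\sigma_C^2\le A,\qquad L^2\sigma_W^2\le W,\qquad \beta_C\le B. \tag{6}$$

Requiring $B\le W$ loses nothing, because Cauchy–Schwarz gives $\beta_C\le\mathbb E\|g_C\|^2\le L^2\sigma_W^2$. Define

$$\mathcal M_N=\inf_{\text{procedures}}\ \sup_{\mathcal E(A,W,B)}\mathbb E\|\hat g-g\|^2 .$$

Let $\mathcal M_N^{\rm ind}$ be the same quantity when the inputs must be i.i.d. copies of $C$. Finally, minimizing over real $k$, put

$$\Phi(B)=W+\min_{k\ge0}\Big\{kB+\frac{AW}{W+kA}\Big\}=\begin{cases}W+A,&A\le\sqrt{WB},\\[2pt] W+2\sqrt{WB}-WB/A,&A>\sqrt{WB}.\end{cases} \tag{7}$$

The minimizer is $k_\star=(\sqrt{W/B}-W/A)_+$.

**Theorem 2** (Minimax sharing risk)**.** *Let $\varepsilon=B/W$ and $B_-=B/(1+2\varepsilon^{1/4})^6$. Under Assumption 1,*

$$\max\{\Phi(B)-540B,\ \Phi(B_-)\}\le\liminf_{N\to\infty}N\mathcal M_N\le\limsup_{N\to\infty}N\mathcal M_N\le\Phi(B)+2B. \tag{8}$$

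*The unbiased estimator (2) achieves the upper bound with $k=\lceil k_\star\rceil$ and $\lambda=kA/(W+kA)$. Moreover $N\mathcal M_N^{\rm ind}\to W+A$, and:*

*(a) If $A\le\sqrt{WB}\,(1+2\varepsilon^{1/4})^{-3}$, then $N\mathcal M_N\to W+A$. No procedure improves on independent collection.*

*(b) If $A\ge\sqrt{WB}\,(1+2\varepsilon^{1/2})$, then groups of two achieve a limit strictly below $W+A$.*

*Proof sketch.* Theorem 1 gives the upper bounds (Appendix A.3). For the lower bounds, each input receives a hidden reward offset and a hidden gradient vector, and each rollout probes one random coordinate of that vector. Reuse reveals the offset, but eventually repeats a coordinate and so wastes information. Martingale arguments show that adaptive choices cannot avoid this waste (Appendices A.4–A.7).

The term $W$ is the worst-case value for independent collection with the oracle baseline $m_C$. The excess $\Phi(B)-W$ is therefore the price of not knowing that baseline. Theorem 2 determines this price with relative error $O(\sqrt\varepsilon)$ when $A\ge\sqrt{WB}$, and exactly in case (a).

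For all parameter values, the limiting excess lies between $1/27$ and $3$ times $\Phi(B)-W$. The lower factor holds because $\Phi(cB)-W\ge\sqrt c\,(\Phi(B)-W)$ for $c\le1$. The upper factor holds because the term $2B$ is needed only when $k_\star>0$, where $\Phi(B)-W\ge B$.

## 4 FROM THE MINIMAX BOUNDARY TO A SAMPLING RULE

### 4.1 What raw LOO loses

Let $C=(C_1,C_2)$, and let $C_1,C_2,U$ and the action $\xi$ be independent uniform signs. Take $L=2(\sqrt A+\sqrt B+\sqrt{W-B})$, $s=L\xi$, and

$$R=\tfrac12+\big(\sqrt A\,C_1+\sqrt B\,\xi C_2+\sqrt{W-B}\,U\big)/L .$$

This pair satisfies (6), with $v_0=W+A$, $a_C=\ell_C=A$, $\beta_C=B$ and $u_C=W+B$. By (1), raw LOO has

$$N\cdot\text{MSE}\ge W+\min\{A,\,2\sqrt{WB}\}$$

under either design and at every group size. It can thus beat $W+A$ only if $B<A^2/(4W)$. As $\varepsilon\to0$, Theorem 2 moves this boundary to $B=A^2/W$ and shows that it can move no further. At $A=2\sqrt{WB}$, optimally tuned raw LOO pays asymptotically at least $4/3$ of the minimax excess.

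### 4.2 Calibration without known moments

**Proposition 2** (Pilot calibration)**.** *There is one unbiased procedure, using no knowledge of the environment, such that*

$$\limsup_{N\to\infty}N\,\mathbb E\|\hat g-g\|^2\le\inf_{G\ge1}V_G$$

*in every fixed environment with bounded score and $u_C>0$. The budget $N$ includes the pilot.*

The right side is at most $\Phi(B)+2B$ for every class containing the environment. It is also at most $N$ times either risk in (1), for every $G$. Appendix A.8 gives the procedure.

### 4.3 Scope

Theorem 1 is exact in each environment, whereas the lower bounds are worst-case statements. The hard instances have one step, finitely many actions, no unshared randomness, and dimension independent of $N$. Their rewards are real-valued, so we claim no matching bound for the binary-reward subclass.

The constant 540 is not optimized, and for moderate $\varepsilon$ the bound $\Phi(B_-)$ is the stronger one. Coupling the *policy's* randomness falls outside Assumption 1. If the task is included in $C$, the results apply to the choice of rollouts per prompt.

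## 5 CONCLUSION

Two reward variances and one measure of gradient heterogeneity determine the minimax risk of environment sharing, up to $O(B)$. When $B/W$ is small, sharing pays once $A$ exceeds the geometric mean of $W$ and $B$. Fixed groups with a shrinkage baseline then capture all but $O(B)$ of the gain available to any adaptive or nonlinear method. The exact $O(B)$ term and the binary-reward case remain open.

## A PROOFS AND COUNTEREXAMPLES

### A.1 Exact shrinkage risk

We apply the decomposition of Hoeffding (1948) at two levels. For rollout $i$ in group $p$, put $\tilde R_i=R_i-m_{C_p}$ and $\Delta_p=m_{C_p}-m$. Let $\bar s_p$ and $\bar R_p$ be group means. Then $Y_{G,\lambda}-g=T_0+T_1-\lambda T_2-(1-\lambda)T_3$, where

$$T_0=\frac1P\sum_p(g_{C_p}-g),\qquad T_1=\frac1N\sum_p\sum_{i\in p}\big[s_i(R_i-m-\lambda\Delta_p)-g_{C_p}\big],$$

$$T_2=\frac1{Nk}\sum_p\sum_{i<j\in p}(s_i\tilde R_j+s_j\tilde R_i),\qquad T_3=\frac{\sum_{p<q}\big[\bar s_p(\bar R_q-m)+\bar s_q(\bar R_p-m)\big]}{P(P-1)}.$$

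The term $T_2$ is absent when $G=1$.

Given the inputs, each summand of $T_1$ is centered. Each summand of $T_2$ is centered given the inputs and any one rollout. Each summand of $T_3$ is centered given any one group. By independence, all summands therefore have mean zero and are mutually orthogonal. Thus

$$N\mathbb E\|T_0\|^2=G\beta_C,$$
$$N\mathbb E\|T_1\|^2=\mathbb E\big[\|s\|^2(R-m-\lambda\Delta)^2\big]-\mathbb E\|g_C\|^2=v_0-\beta_C-2\lambda\ell_C+\lambda^2a_C. \tag{9}$$

The sum in $T_2$ has $Nk/2$ terms, each of second moment $2u_C$. Hence $N\mathbb E\|T_2\|^2=u_C/k$.

Finally, $\mathbb E\|\bar s_p\|^2=\mathbb E\|s\|^2/G$, $\operatorname{Var}\bar R_p=\sigma_C^2+\sigma_W^2/G$, and $\mathbb E[\bar s_p(\bar R_p-m)]=g/G$. Therefore

$$\mathbb E\|T_3\|^2=\frac{\mathbb E\|\bar s_p\|^2\operatorname{Var}\bar R_p+\|g\|^2/G^2}{P(P-1)}=\frac{e_{G,N}}N .$$

Adding the four contributions proves (3).

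For the last claim, the MSE is convex in $(w_{ij})$ and invariant under permutations that preserve the partition into groups. Averaging the weights over these permutations cannot increase it. The averaged weights take one value within groups and one value across groups, so they have the form (2). ∎

### A.2 Reversals of the raw-LOO verdict

For (i), use the family of Anonymous (2026, Appendix B.3). Here $C,\xi$ are independent uniform signs, $s=\xi$, and

$$R=\tfrac12+0.1C+b_1\xi+b_2\xi C,\qquad b_1^2+b_2^2=0.04.$$

Direct evaluation gives $\beta_C=b_2^2$, $u_C=0.08$ and $a_C=\ell_C=0.01$. At $G=2$, the risks in (1) are $(0.08+2b_2^2)/N$ and $0.10/N$. So (1) favors sharing when $b_2^2<1/100$, whereas (5) requires $b_2^2<1/900$. Any value in between proves (i).

For (ii), let the policy observe a uniform sign $C$ and choose $\xi\in\{0,1\}$ with log-odds $\theta+C\log3$. Let $R=\xi$. At $\theta=0$ the score is $s=\xi-\frac12-C/4$, and $g_C=3/16$. Hence $\beta_C=0$, and

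$$256\,(v_0,\ v_C,\ u_0,\ u_C,\ a_C,\ \ell_C)=(3,\ 12,\ 21,\ 18,\ 3,\ -3).$$

The shared risk in (1) exceeds the independent risk by $(9-3/k)/(256N)>0$, and both are at least $v_0/N$. At $\lambda=-1$, the right side of (3) equals

$$\frac1{256}\Big(\frac{18}{G-1}+\frac{12G+72}{N-G}\Big).$$

This is $O(N^{-1/2})$ when $N=G^2$. ∎

### A.3 Upper bounds in Theorem 2

Let $k\ge1$, $\lambda\in[0,1]$ and $\Gamma=\mathbb E\|g_C\|^2\ge\beta_C$. Under (6), the first expectation in (9) is at most $W+(1-\lambda)^2A$. Also $u_C\le W+\Gamma$ and $\|g\|^2\le W$.

After these substitutions, $\Gamma$ has coefficient $\lambda^2/k-1\le0$, so it may be replaced by $\beta_C$. Using $\beta_C\le B$ then gives

$$N\,\mathbb E\|Y_{G,\lambda}-g\|^2\le W+kB+(1-\lambda)^2A+\frac{\lambda^2(W+B)}k+\frac{2W+GA}{N-G}. \tag{10}$$

For $G=1$, the same argument gives $W+A+o(1)$. If $G$ does not divide $N$, discarding the remainder leaves the limit unchanged.

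If $k_\star=0$, use $G=1$. Otherwise take $k=\lceil k_\star\rceil$ and $\lambda=kA/(W+kA)$. The limit of (10) is

$$W+kB+\frac{AW}{W+kA}+\frac{\lambda^2B}{k}\le\Phi(B)+2B .$$

For (b), take $k=1$ and $\lambda=A/(A+W+B)$. The limit is $W+A+B-A^2/(A+W+B)$. This is below $W+A$ when $A(A-B)>B(W+B)$, which follows from $A\ge\sqrt{WB}+2B$. ∎

### A.4 Reduction to a Gaussian experiment

Put $\alpha=A/W$. Fix $b\in(0,1)$, integers $d,K\ge1$, and a parameter $\gamma\in\mathbb R^d$. Each input $c\in[K]$ carries independent hidden variables $\mu_c\sim\mathcal N(0,\alpha)$ and $y_c\sim\mathcal N(\gamma,b\,\mathrm{Id})$.

At step $i$ the procedure picks $c_i$. Then a uniform coordinate $J_i\in[d]$, a uniform sign $\xi_i$ and noise $z_i\sim\mathcal N(0,1-b)$ are drawn independently. The procedure sees $J_i$, $\xi_i$ and

$$O_i=\mu_{c_i}+\xi_i\,y_{c_i,J_i}+z_i .$$

For an input $c$ visited $n$ times, let $X$ be the $n\times d$ matrix with rows $\xi_i\mathbf e_{J_i}^\top$. Put

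$$\Sigma_0=(1-b)\,\mathrm{Id}+bXX^\top,\qquad \Sigma=\Sigma_0+\alpha\mathbf 1\mathbf 1^\top,\qquad I_c=\operatorname{tr}(X^\top\Sigma^{-1}X).$$

Unvisited inputs have $I_c=0$.

**Lemma 1** (From information to risk)**.** *Suppose $b/d\le\varepsilon$, and $\mathbb E_\gamma\sum_cI_c\le N\iota$ for all $K$, all $\gamma$ and all procedures. Then, for every $N$,*

$$N\mathcal M_N\ge\frac{W}{\big(\sqrt\iota+\pi\sqrt{2d/N}\big)^2}. \tag{11}$$

*The same bound holds for $\mathcal M_N^{\rm ind}$ if the hypothesis holds for i.i.d. uniform inputs, up to an error that vanishes uniformly in $\gamma$ as $K\to\infty$.*

*Proof.* **Step 1: Bayes risk.** Include the procedure's own randomness in the data. Its selection rule does not involve $\gamma$. So, up to a factor free of $\gamma$, the likelihood is the product over inputs of the $\mathcal N(X\gamma,\Sigma)$ densities.

Given the past and $(c_i,J_i,\xi_i)$, the observation $O_i$ is Gaussian, with mean affine in $\gamma$ and variance free of $\gamma$. The likelihood score is therefore a sum of martingale differences. Its second moment equals the expected trace of the negative Hessian, which is $\mathbb E_\gamma\sum_cI_c$.

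Give the coordinates of $\gamma$ independent priors with density $r^{-1}\cos^2(\pi\gamma_j/2r)$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2$. Let $\Xi$ be the $\gamma$-gradient of the joint log density. For any bounded estimate $\hat\gamma$, integration by parts gives $\mathbb E\langle\hat\gamma-\gamma,\Xi\rangle=d$. The prior and likelihood scores are orthogonal, so Cauchy–Schwarz yields the van Trees bound

$$\mathbb E\|\hat\gamma-\gamma\|^2\ge\frac{d^2}{N\iota+d\pi^2/r^2}. \tag{12}$$

**Step 2: admissible environments.** Draw $\gamma$ from the prior and $(\mu_c,y_c)$ as above. Draw also independent $z_{c,h}\sim\mathcal N(0,1-b)$ for $c,h\in[K]$. Freeze this table.

The table defines a one-step environment with $C$ uniform on $[K]$ and actions $(J,\xi,h)\in[d]\times\{\pm1\}\times[K]$. Put $O=\mu_C+\xi y_{C,J}+z_{C,h}$. Choose a deterministic $\Lambda=\Lambda_K$ such that, with probability at least $1-1/K$, all of the finitely many values of $O$ lie in $[-\Lambda,\Lambda]$. Set

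$$\nu^2=\frac W{1+2r^2},\qquad L=2\Lambda\nu,\qquad \pi_\theta(J,\xi,h)\propto e^{L\theta_J\xi},\qquad R=\frac12+\frac{\operatorname{clip}_{[-\Lambda,\Lambda]}O}{2\Lambda}.$$

At $\theta=0$ the action is uniform and $s=L\xi\mathbf e_J$. When no value is clipped, $L(R-\frac12)=\nu O$ and $g_c=\nu y_c/d$. By the law of large numbers, as $K\to\infty$,

$$L^2\sigma_C^2\to\nu^2\alpha,\qquad L^2\sigma_W^2\to\nu^2\Big(1+\frac{\|\gamma\|^2}d\Big),\qquad\beta_C\to\frac{\nu^2b}d,\qquad g\to\frac{\nu\gamma}d$$

in probability. The first three limits are strictly below $A$, $W$ and $B$. The environment thus belongs to $\mathcal E(A,W,B)$ with probability tending to one.

**Step 3: transfer.** Keep $N$ fixed and take a procedure with finite worst-case risk $\mathcal R$. Let $\hat\gamma$ be the projection of $d\hat g/\nu$ onto $[-r,r]^d$. Its squared error is at most $4r^2d$, and also at most $\|d\hat g/\nu-\gamma\|^2$. Step 2 and the triangle inequality in $L^2$ give

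$$\mathbb E\|\hat\gamma-\gamma\|^2\le d^2\mathcal R/\nu^2+o(1)\qquad(K\to\infty).$$

The procedure can also be run in the Gaussian experiment, by drawing the labels $h_i$ separately and computing $R_i$ from $O_i$. The two joint laws of $\gamma$ and the data agree on the event that all $h_i$ are distinct. That event has probability at least $1-N^2/K$, so the two Bayes risks differ by $o(1)$. By (12),

$$N\mathcal R\ge\frac W{(1+2r^2)\big(\iota+d\pi^2/(Nr^2)\big)} .$$

Optimizing over $r$ gives (11). Only the limit $K\to\infty$ was used, which proves the statement for $\mathcal M_N^{\rm ind}$ as well. ∎

**An information identity.** Fix an input with $n\ge1$ visits. Let $n_j$ count the visits with $J_i=j$, and let $S_j$ be the sum of their signs. Define

$$q(l)=1-b+bl,\qquad p(l)=l-\frac l{q(l)}=\frac{bl(l-1)}{q(l)},\qquad\kappa_n=\frac1{n+1/\alpha}.$$

Since $X^\top X=\operatorname{diag}(n_j)$, we have $\Sigma_0^{-1}X=X\operatorname{diag}(1/q(n_j))$. The Sherman–Morrison formula gives

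$$n-I_c=\sum_jp(n_j)+f,\qquad f=\frac{\sum_jS_j^2/q(n_j)^2}{1/\alpha+\mathbf 1^\top\Sigma_0^{-1}\mathbf 1}\ge0. \tag{13}$$

The first term is the information lost to repeated coordinates, and $f$ is the information lost to the unknown offset.

We will use two elementary facts. First, $\Sigma_0\succeq(1-b)\,\mathrm{Id}$ is block diagonal by coordinate, and its singleton blocks equal $1$. Second, $l/q(l)$ is increasing and concave on $[0,\infty)$.

### A.5 The multiplicative lower bound

**Lemma 2.** *Let $\rho=\varepsilon^{1/4}$, $b=\rho/(1+\rho)$ and $d=\lceil\rho^{-3}\rceil$. Then $b/d\le\varepsilon$, and every procedure satisfies $\mathbb E_\gamma\sum_cI_c\le NW/\Phi(B_-)$.*

*Proof.* The first claim holds because $b\le\rho$. Put $\varepsilon_-=B_-/W$ and $\delta=1-W/\Phi(B_-)$.

Taking $k=n-1$ in (7) gives $\Phi(B_-)/W\le(1-\kappa_n)^{-1}+\varepsilon_-(n-1)$. Since $1/(x+y)\ge1/x-y$ for $x\ge1$ and $y\ge0$,

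$$\delta\le\kappa_n+\varepsilon_-(n-1)\qquad(n\ge1). \tag{14}$$

Also $\delta\le\Phi(B_-)/W-1\le2\sqrt{\varepsilon_-}=2\rho^2/(1+2\rho)^3$. Since $\rho\le1$, we have $d\le(1+\rho)\rho^{-3}$, and so $\varepsilon_-d\le\rho/(1+2\rho)^3$. Therefore

$$\varepsilon_-d+\delta+\frac\delta{1-b}\le\frac{\rho+2\rho^2(2+\rho)}{(1+2\rho)^3}\le\frac\rho{1+2\rho}=\frac b{1+b}. \tag{15}$$

**A pathwise bound.** For one input, let $Z=\sum_j(n_j-1)_+$ count repeats. Let $n^\circ\le2Z$ count the visits whose coordinate occurs more than once. For $l\ge2$ we have $l/q(l)\ge2/(1+b)$, so

$$\sum_jp(n_j)\ge\frac{2bZ}{1+b}.$$

The singleton coordinates contribute $n-n^\circ$ to the numerator of $f$. Also $\mathbf 1^\top\Sigma_0^{-1}\mathbf 1\le n+n^\circ b/(1-b)$. Using $1/(1+x)\ge1-x$ and $\kappa_n(n-n^\circ)\le1$, we obtain

$$f\ge\frac{\kappa_n(n-n^\circ)}{1+\kappa_nn^\circ b/(1-b)}\ge\kappa_n\Big(n-\frac{n^\circ}{1-b}\Big).$$

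Because $f\ge0$, the outer inequality remains true with $\min(\kappa_n,\delta)$ in place of $\kappa_n$. Hence $f\ge n\min(\kappa_n,\delta)-2\delta Z/(1-b)$. With (13) and (15), this gives

$$n-I_c\ge n\min(\kappa_n,\delta)+2(\varepsilon_-d+\delta)Z. \tag{16}$$

**Adaptivity cannot avoid repeats.** Let $\varphi(n)=n\min\{\varepsilon_-(n-1),\delta\}$. With $x=\min(\varepsilon_-n,\delta)$, we have $\varphi(n+1)=(n+1)x$ and $\varphi(n)\ge(n-1)x$. Thus

$$\varphi(n+1)-\varphi(n)\le2\min(\varepsilon_-n,\delta). \tag{17}$$

Let $N_c$ count the visits to $c$, and let $D_c=N_c-Z_c$ count its distinct coordinates. Suppose the procedure selects an input whose current distinct count is $D$. Then $\sum_cZ_c$ increases by one with conditional probability $D/d$, while $\sum_c\varphi(D_c)$ increases by at most $2\varepsilon_-D$. Summing over the $N$ steps,

$$\mathbb E\sum_c\varphi(D_c)\le2\varepsilon_-d\ \mathbb E\sum_cZ_c .$$

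Equation (17) also gives $\varphi(N_c)\le\varphi(D_c)+2\delta Z_c$. Substituting both bounds into (16) and then using (14),

$$N-\mathbb E\sum_cI_c\ge\mathbb E\sum_cN_c\big[\min(\kappa_{N_c},\delta)+\min\{\varepsilon_-(N_c-1),\delta\}\big]\ge N\delta .\qquad∎$$

### A.6 The additive lower bound

**Lemma 3.** *Let $t=\sqrt\varepsilon\le1/5$ and $\alpha\ge t$. Put $d=\lceil1/t\rceil$, $b=dt^2$ and $\delta=2t-t^2/\alpha$. Then $b/d=\varepsilon$, and every procedure satisfies $\mathbb E_\gamma\sum_cI_c\le N(1-\delta+540t^2)$.*

*Proof.* Note that $t\le b\le1.2t\le1/4$. For an input with $n$ visits, a tilde denotes a quantity computed from its first $\tilde n=\min(n,4d)$ visits. Define

$$Q=\sum_j\tilde S_j^2,\qquad M=Q-\tilde n,\qquad\Psi=\sqrt{\tilde n^2+M^2}-\tilde n,$$
$$F_2=\sum_j\tilde n_j(\tilde n_j-1),\qquad M'=F_2-\frac{\tilde n(\tilde n-1)}d,\qquad F_3=\sum_j\tilde n_j^3 .$$

We first prove the pathwise inequality

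$$n-I_c\ge\delta n+tM+bM'-4t\Psi-(b^2+6tb)F_3-t^2\tilde n. \tag{18}$$

For integers $l\ge0$ we have $p(l)\ge bl(l-1)-b^2l^3$. Hence

$$\sum_jp(\tilde n_j)\ge t^2\tilde n^2-t^2\tilde n+bM'-b^2F_3 .$$

By (13), it suffices to show

$$f+\sum_j[p(n_j)-p(\tilde n_j)]+t^2\tilde n^2\ge\delta n+tM-4t\Psi-6tbF_3. \tag{19}$$

**Case $n\le4d$.** The denominator of $f$ is at most $1/((1-b)\kappa_n)$. For $l\ge1$ we have $0\le1-(1-b)/q(l)^2\le2bl$. Put $\kappa=\min(\kappa_n,3t)$ and $\zeta=\kappa/t-1\in[-1,2]$. Since $S_j^2\le n_j^2$,

$$f\ge\kappa Q-6tbF_3=\kappa n+tM+t\zeta M-6tbF_3. \tag{20}$$

For $|x|\le1$, Cauchy–Schwarz gives $|xM|+n\sqrt{1-x^2}\le n+\Psi$, and so $|xM|\le\Psi+nx^2$. Taking $x=\zeta/4$,

$$|\zeta M|\le4\Psi+n\zeta^2/4. \tag{21}$$

We also have

$$\kappa+t^2n-\delta\ge t\zeta^2/4. \tag{22}$$

Indeed, if $\kappa_n\le3t$, then $n=1/\kappa-1/\alpha$, and the left side equals $(\kappa-t)^2/\kappa\ge t\zeta^2/3$. Otherwise $\zeta=2$, and the left side is at least $3t-2t=t$. Equations (20)–(22) give (19).

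**Case $n>4d$.** The function $p$ is convex with $p(0)=0$, hence superadditive. Moreover $p(l)\ge2t(l-2)$ for all integers $l\ge0$. This is trivial for $l\le2$, and for $l\ge3$ it follows from $l/q(l)\ge3/(1+2b)\ge2$. Therefore

$$\sum_j[p(n_j)-p(\tilde n_j)]\ge\sum_jp(n_j-\tilde n_j)\ge2t(n-6d).$$

Since $td\ge1$, we have $t^2\tilde n^2\ge16td$. The left side of (19) is thus at least $2tn+t\tilde n$. As $\delta\le2t$ and $\tilde n\ge M-\Psi$, (19) follows. This proves (18).

**Expectations.** Consider a step that visits an input with $n<4d$ earlier visits. Later visits change none of the tilde quantities. All means below are conditional on the past and on the selected input.

- $M$ changes by $2\xi S_J$, which has mean zero and second moment $4Q/d$.
- $F_2$ changes by $2n_J$, which has mean $2n/d$. So the change in $M'$ has mean zero.
- $\Psi$ stays zero on a first visit. On later visits, use that $\Psi$ is nonincreasing in $\tilde n$ at fixed $M$, together with concavity of the square root. Its mean increase is at most $2Q/(d\sqrt{n^2+M^2})\le2\sqrt2/d$, since $Q=n+M$.
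- $\sum_j\tilde n_j(\tilde n_j-1)(\tilde n_j-2)$ has mean increase $3F_2/d$. Each input has at most $4d$ such steps and $F_2$ is nondecreasing. These mean increases therefore total at most $12$ times the final $F_2$.

Summing over all $N$ steps and all inputs,

$$\mathbb E\sum_cM=\mathbb E\sum_cM'=0,\qquad\mathbb E\sum_c\Psi\le2\sqrt2\,tN,\qquad\mathbb E\sum_cF_2=\mathbb E\sum_c\frac{\tilde n(\tilde n-1)}d\le4N.$$

The identity $l^3=l(l-1)(l-2)+3l(l-1)+l$ then gives $\mathbb E\sum_cF_3\le(48+12+1)N=61N$. Since $b^2+6tb\le8.64t^2$, equation (18) yields

$$N-\mathbb E\sum_cI_c\ge N\big[\delta-(8\sqrt2+61\cdot8.64+1)t^2\big]\ge N(\delta-540t^2).\qquad∎$$

### A.7 Lower bounds in Theorem 2

Lemmas 1 and 2 give $\liminf N\mathcal M_N\ge\Phi(B_-)$. In case (a) we have $A\le\sqrt{WB_-}$, so $\Phi(B_-)=W+A$. The estimator with $G=1$ attains this value, which proves (a).

For the additive bound, we may assume $A\ge\sqrt{WB}$. Otherwise, replacing $B$ by the smaller value $A^2/W$ shrinks the class, leaves $\Phi$ equal to $W+A$, and strengthens the claim. Put $t=\sqrt{B/W}$. If $t>1/5$, then $\Phi(B)-540B\le W(1+2t-540t^2)<0$, and there is nothing to prove. If $t\le1/5$, Lemmas 1 and 3 and the inequality $1/x\ge2-x$ give

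$$\liminf_{N\to\infty}N\mathcal M_N\ge\frac W{1-\delta+540t^2}\ge W(1+\delta-540t^2)=\Phi(B)-540B .$$

For independent collection, take $b=1/2$ and $d=\lceil1/\varepsilon\rceil$. Some input repeats with probability at most $N^2/K$. By (13), $I_c\le N_c$ always, and $I_c=1/(1+\alpha)$ after a single visit. Hence $\mathbb E\sum_cI_c\le N/(1+\alpha)+N^3/K$. Lemma 1 gives $\liminf N\mathcal M_N^{\rm ind}\ge W+A$, and Appendix A.3 gives the matching upper bound. ∎

### A.8 Pilot calibration

Let $\|s\|\le L$. The procedure does not use $L$. Collect $n=\lfloor\sqrt N\rfloor$ independent units of five rollouts. In each unit, rollouts 1–3 share an input, and rollouts 4 and 5 each have a fresh one. Conditional independence gives

$$\beta_C=\mathbb E\langle s_1R_1,\,s_2R_2-s_4R_4\rangle,\qquad\ell_C=\mathbb E\big[\|s_1\|^2(R_1-R_4)(R_2-R_5)\big],$$
$$a_C=\mathbb E\big[\|s_1\|^2(R_2-R_4)(R_3-R_5)\big],\qquad u_C=\mathbb E\big[\tfrac12\|s_1\|^2(R_2-R_3)^2+\langle s_1R_1,s_2R_2\rangle\big].$$

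Each integrand is bounded by $2L^2$, so each sample mean has expected absolute error $O(n^{-1/2})$.

Minimize the plug-in estimate of

$$H(k,\lambda)=k\beta_C-2\lambda\ell_C+\lambda^2(a_C+u_C/k)$$

over integers $1\le k\le n^{1/4}$ and reals $|\lambda|\le n^{1/8}$, together with the option $H(0,0)=0$. Apply (2) with the selected pair to fresh rollouts, using the largest multiple $N'$ of $k+1$ within the remaining budget. For the finitely many $N$ where this could leave fewer than two groups, skip the pilot and average $s_iR_i$ over independent rollouts.

By Theorem 1, the output is unbiased given the pilot. The expected uniform error of the plug-in objective over the search set is $O(n^{-1/4})$. Uniformly on that set, $N'/N\to1$ and $(1-\lambda)^2e_{k+1,N'}=O(n^{1/2}/N)$. Every fixed pair $(k,\lambda)$ eventually lies in the set. Equation (3) therefore gives

$$\limsup_{N\to\infty}N\,\mathbb E\|\hat g-g\|^2\le v_0+\inf_{k,\lambda}H(k,\lambda)=\inf_{G\ge1}V_G .\qquad∎$$
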